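# RankGrid: Near-Optimal Bayesian Experimental Design for Shapley Values under Smooth Hamming-Kernel Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian experimental design estimates the Shapley values of a costly game by placing a Gaussian process prior with a Hamming kernel on the value function and choosing informative coalitions. This leaves two basic questions: how accurate is the best design of size $n$, and can a comparable design be found among the $2^p$ coalitions of $p$ players?

We answer both up to a factor $n^{o(1)}$ in the budget, for noiseless evaluations, $n\ge p$, and all lengthscales with $\sum_j\tanh(1/(2\ell_j^2))=o(\log n)$. The optimal mean squared error and the optimal information gain are given by explicit formulas in the *square* of the kernel's eigenvalue tail, whereas the error of reconstructing the game is linear in that tail.

A single procedure, RankGrid, attains both optima in this sense without knowing the lengthscales. It makes two rounds of evaluations, learns only a ranking of the players, runs in time $p\,n^{1+o(1)}$, and is unbiased for every game. With $n^{1+o(1)}$ evaluations it matches, under the prior, every sequential procedure that makes $n$ evaluations and is told the lengthscales.

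## 1 Introduction

The Shapley value (SV; Shapley, 1953) is a standard way to attribute a model's behavior to features, data, or hyperparameters. When each coalition value requires retraining a model, the number of evaluations is the main cost of estimating it. Common estimators sample coalitions from a fixed distribution, possibly fitting a surrogate to the results (Castro et al., 2009; Musco & Witter, 2025; Witter et al., 2025).

Rundel et al. (2026a) recast the choice of coalitions as *Bayesian experimental design* (BED). Their method ShaplEIG models the game as a Gaussian process (GP) with one lengthscale per player. It alternates between refitting the lengthscales and greedily maximizing the expected information gain (EIG) over a candidate set. Later work makes this approach faster (Rundel et al., 2026b; Zhou et al., 2026). To our knowledge, the optimum that these methods aim at has not been determined, and no efficient procedure has been shown to approach it.

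We solve this design problem up to a subpolynomial factor in the budget. We assume noiseless evaluations and at least as many evaluations as players. The bounds hold for all lengthscales, and they match when the quantity $L$ of Section 2.2 is $o(\log n)$.

*The contributions* are as follows:

- We prove lower bounds on the error and on the posterior entropy of every adaptive design. They are explicit in the lengthscales and allow each evaluation to be reused for all players.
- We construct a matching design that depends on the lengthscales only through the *ranking* of the players.
- We show that one pilot round of $p\cdot\operatorname{polylog}(n)$ evaluations learns this ranking well enough. Further adaptivity, or knowledge of the true lengthscales, saves at most a factor $n^{o(1)}$.
- The resulting estimator is unbiased for every game. Rundel et al. (2026a) leave debiasing to future work. We show that unbiasedness also costs at most a factor $n^{o(1)}$.

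## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$ with $p\ge2$. We encode a coalition by $x\in\{-1,1\}^p$, with $x_j=1$ if player $j$ is present. Every function has an expansion $f=\sum_{U\subseteq P}\hat f(U)\chi_U$, where $\chi_U(x)=\prod_{j\in U}x_j$.

Let $\partial_jf$ be half the marginal contribution of $j$. Thus $\partial_j\chi_U=\chi_{U\setminus\{j\}}$ if $j\in U$, and $\partial_j\chi_U=0$ otherwise. Write $\mathbb E_t$ for the expectation when players are present independently with probability $t$. By Owen (1972), the SVs of a game $\nu$ are

$$\phi_j(\nu)=2\,\mathcal I(\partial_j\nu),\qquad \mathcal I(f):=\int_0^1\mathbb E_tf\,dt. \tag{1}$$

### 2.2 Bayesian Experimental Design

**Hamming Kernel.** With $\gamma_j:=\tanh(1/(2\ell_j^2))\in(0,1)$, the Hamming kernel is

$$\prod_j\exp\big(-[x_j\ne y_j]/\ell_j^2\big)=\prod_j\frac{1+\gamma_jx_jy_j}{1+\gamma_j}.$$

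We drop the denominator, which rescales all squared errors by the same constant. For a vector $w$, write $w_U:=\prod_{j\in U}w_j$. The prior is then

$$\nu=\sum_{U\subseteq P}\sqrt{\gamma_U}\,\xi_U\,\chi_U,\qquad \xi_U\ \text{i.i.d. standard normal}. \tag{2}$$

In the analysis we label the players so that $\gamma_1\ge\dots\ge\gamma_p$. The algorithm does not know this order. We put

$$L:=\sum_j\gamma_j .$$

Up to a factor two, $L$ is the variance-weighted mean interaction order under (2). It is bounded when the lengthscales are of order $\sqrt p$, which is the scaling of the hyperprior used by ShaplEIG.

**Design Criteria.** For a set $X$ of coalitions, let $\Sigma_X$ be the posterior covariance of $\phi$ given the values of $\nu$ on $X$. It does not depend on those values. It remains the posterior covariance when $X$ is selected adaptively or at random (Traub et al., 1988). The least expected squared error $\mathbb E\|\hat\phi-\phi\|_2^2$ of any procedure with $n$ evaluations, even one that knows $\gamma$, is therefore

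$$R^*(n):=\min_{|X|\le n}\operatorname{tr}\Sigma_X .$$

The empty and full coalitions determine $\sum_j\phi_j$ exactly, so the noiseless EIG about the whole vector is infinite after two evaluations. We measure information about $(\phi_2,\dots,\phi_p)$ instead, whose posterior covariance we call $\Sigma'_X$. Once these two coalitions are in $X$, the determinant is the same whichever coordinate is dropped. The total EIG of a procedure is $\frac12(\log\det\Sigma'_\emptyset-\mathbb E\log\det\Sigma'_X)$. Maximizing it amounts to attaining

$$H^*(n):=\min_{|X|\le n}\log\det\Sigma'_X,$$

where we allow $\log 0=-\infty$.

**Eigenvalue Tails.** For positive weights $w$ and real $m\ge1$, define

$$\tau_w(m):=\min_{\mathcal F\subseteq2^P,\ |\mathcal F|\le m}\ \sum_{U\notin\mathcal F}w_U,\qquad \psi_w(m):=\frac{\tau_w(m)^2}{m}.$$

Here $\tau_\gamma(m)$ is the least mean squared error for reconstructing $\nu$ from $m$ linear measurements. We often use

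$$\psi_w(ym)\le\psi_w(m)/y\qquad(y\ge1). \tag{3}$$

## 3 Near-Optimal BED for SV Estimation

> **Algorithm 1: RankGrid**, with integer resolution $n\ge p$
>
> 1. **Pilot round.** Compute estimates $\hat\gamma_1,\dots,\hat\gamma_p$ (Section 3.1).
> 2. Rank the players by decreasing $\hat\gamma_j$ and cut the ranking into blocks.
> 3. **Main round.** For the player $j$ of rank $i$, compute $\hat\phi_j:=2Q_{n/i}(\partial_j\nu)$ (Section 3.2).
> 4. **Return** $\hat\phi$.

Let $D:=\lceil\log_2n\rceil$. Theorem B.3 shows that the algorithm makes at most $n\Gamma(n)$ evaluations, where

$$\Gamma(n):=\exp\big(C_0\sqrt D\log^2(2D)\big)=n^{o(1)}$$

and $C_0$ is an absolute constant. Running RankGrid *with budget $N$* means running it with resolution $\lfloor N/\Gamma(N)\rfloor$.

### 3.1 Ranking the Players

**Blocks.** Put $\varepsilon:=D^{-1/2}$, $k_1:=1$, and

$$k_{g+1}:=\begin{cases}\lfloor(1+\varepsilon)k_g\rfloor+1,&k_g<D^2,\\ \lfloor k_g^{1+\varepsilon}\rfloor+1,&k_g\ge D^2.\end{cases}$$

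The blocks $B_1,\dots,B_G$ are consecutive segments of the ranking with these sizes, except that the last may be shorter. Since $p\le2^D$, we have $G=O(\sqrt D\log(2D))$. Put $d:=2G+3D+1=O(D)$.

**Pilot Round.** Let $s$ be the least power of two with $s\ge(10dD)^2$. If $2^p\le2s$, we evaluate all coalitions and return the exact SVs.

Otherwise, draw $z\in\{-1,1\}^p$ uniformly and put $\nu_z(y):=\nu(z_1y_1,\dots,z_py_p)$. For each player $j$, fix a set $P_j\ni j$ of $1+\log_2s$ players. Evaluate $\nu_z$ at the $2s$ points that equal $1$ outside $P_j$, and let $(c_A)_{A\subseteq P_j}$ be the expansion coefficients of this restriction. Set

$$\hat\gamma_j:=\prod_{A\subseteq P_j\setminus\{j\}}\big|c_{A\cup\{j\}}/c_A\big|^{2/s}.$$

If some coefficient vanishes, which has probability zero under (2), we use an arbitrary ranking. The main round uses the ranking and nothing else from the pilot.

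### 3.2 Unbiased SV Estimation

For real $1\le m\le n$ we define a randomized rule $Q_m$ for $\mathcal I(f)$. Let $F(t_1,\dots,t_G)$ be the expectation of $f$ when players are present independently, those in $B_g$ with probability $t_g$. This is a polynomial of degree at most $|B_g|$ in $t_g$, and $\mathcal I(f)=\int_0^1F(t,\dots,t)\,dt$.

**Expansion.** Take the nodes $(\zeta_0,\zeta_1,\zeta_2,\dots)=(0,1,0,1,\dots)$ and put $\omega_r(t):=\prod_{l<r}(t-\zeta_l)$. For fixed $t$, define two functionals of a univariate polynomial $\varphi$ by divided differences:

$$\Delta_r\varphi:=\omega_r(t)\,\varphi[\zeta_0,\dots,\zeta_r],\qquad R_r\varphi:=\omega_r(t)\,\varphi[\zeta_0,\dots,\zeta_{r-1},t].$$

Then $R_0\varphi=\varphi(t)$ and $R_r=\Delta_r+R_{r+1}$. For $a\in\mathbb N_0^G$, let $g(a)$ be its last nonzero position, with $g(0):=1$. Put $\Delta_a:=\bigotimes_g\Delta_{a_g}$ and

$$T_a:=\bigotimes_{g<g(a)}\Delta_{a_g}\ \otimes\bigotimes_{g\ge g(a)}R_{a_g}.$$

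Applying $R_r=\Delta_r+R_{r+1}$ successively in the positions $g\ge g(a)$ gives

$$T_a=\Delta_a+\sum_{g\ge g(a)}T_{a+e_g}.$$

We call these indices $a+e_g$ the *children* of $a$. Every nonzero index has exactly one parent.

**Truncation.** Let $V(k,r):=\sum_{l\le r}\binom kl$ and $\operatorname{cost}(u):=\prod_gV(|B_g|,u_g)$. Define

$$M:=4^Gn^{2\varepsilon}m,\qquad \Lambda:=\{a:\ a_g\le|B_g|\text{ for all }g,\ \ \operatorname{cost}(\lfloor a/2\rfloor)\le M\}.$$

The set $\Lambda$ contains $0$ and is closed under taking parents. Let $\partial\Lambda$ consist of the children of members of $\Lambda$ that lie outside $\Lambda$ and satisfy $a_g\le|B_g|$ for all $g$. Any other child outside $\Lambda$ has $T_aF=0$. Hence

$$\mathcal I(f)=\sum_{a\in\Lambda}\int_0^1\Delta_aF\,dt+\sum_{a\in\partial\Lambda}\int_0^1T_aF\,dt. \tag{4}$$

The rule $Q_m$ computes the first sum exactly. It estimates each term of the second sum independently and without bias, using the random high-order differences constructed in Appendix B.2.

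### 3.3 Closed-form Optimal Accuracy

For $n\ge p$ define

$$v_i(n):=\gamma_i\,\psi_\gamma(n/i)=\frac{i\,\gamma_i}{n}\ \tau_\gamma(n/i)^2 .$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $p\ge2$ and $\gamma\in(0,1)^p$, let $\nu$ follow (2), and let evaluations be noiseless. Let $n\ge p$, $b\ge1$ and $N$ be integers with*

$$N\ \ge\ n^{1+1/b}\exp\big(C^b(1+L)\big). \tag{5}$$

*(a) The optimal designs of size $n$ satisfy*

$$R^*(n)\ge\sum_{i=1}^pv_i(N),\qquad H^*(n)\ge\sum_{i=2}^p\log v_i(N).$$

*(b) RankGrid with budget $N$, which is not given $\gamma$, $L$ or $b$, satisfies*

$$\mathbb E\|\hat\phi-\phi\|_2^2\le\sum_{i=1}^pv_i(n),\qquad \mathbb E\log\det\Sigma'_X\le\sum_{i=2}^p\log v_i(n),$$

*where $X$ is the set of coalitions it evaluates. It uses $pN^{1+o(1)}$ arithmetic operations and is unbiased for every fixed game.*

*(c) RankGrid with budget $N$ satisfies*

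$$\mathbb E\|\hat\phi-\phi\|_2^2\le R^*(n),\qquad \mathbb E\log\det\Sigma'_X\le H^*(n).$$

*Proof.* The full proof is in Appendix B. Theorem B.1 builds, from products of two polynomials, games that vanish on a given design but have large SVs. Theorem B.2 shows that $Q_m$ integrates $\chi_U$ exactly unless $U$ contains *two disjoint* sets that both lie outside the $m$ heaviest. Each argument produces the square of the tail. Theorem B.3 accounts for the estimated ranking. These bounds involve constant multiples of $\gamma$, and Appendix B.4 removes the constants. ∎

If $L=o(\log n)$, we can let $b$ grow slowly, and (5) holds with $N=n^{1+o(1)}$. If $L$ is bounded, $N=n^{1+O(1/\log\log n)}$ suffices.

**Adaptivity.** Part (c) holds for each $\gamma$, so it can be averaged over any hyperprior supported on $L\le L_0$ with $L_0=o(\log n)$. Two rounds and $n^{1+o(1)}$ evaluations then match the Bayes risk of the best fully sequential policy with $n$ evaluations. The comparison covers ShaplEIG, non-greedy planning, and biased estimators.

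**The Condition on $L$.** The weights $\gamma_U$ are at most one and sum to $\prod_j(1+\gamma_j)\ge2^L$. So $n$ evaluations explain at most a fraction $n2^{-L}$ of the variance of the game. The surrogate therefore has almost no predictive power on a uniformly random coalition once $L\ge2\log_2n$. We do not determine the optimum for $L$ of order $\log n$ or larger.

## 4 Related Work

The model and the information criterion come from Rundel et al. (2026a). ShapleyOG (Rundel et al., 2026b) reduces their overhead by modeling only the odd part of the game. Zhou et al. (2026) select cyclic batches under an isotropic kernel, with one-step optimality among the candidate batches. Theorem 3.1 instead compares with the best of all designs. Product priors of the form (2) appear earlier in factorial design (Mitchell et al., 1995).

The closest results on SVs concern exact computation. For games of fixed interaction order $r$, Hu & Wang (2023) give exact formulas that use only very small and very large coalitions. Uribarri & Matakos (2026) derive such rules by Hermite interpolation and prove that $\Theta(p^{\lceil r/2\rceil})$ evaluations are necessary. With one block, the exact part of $Q_m$ is a rule of this kind, and we owe the halving of the order to this work. Under (2), however, all interaction orders are present and players have unequal weights. No small design is exact, and the optimal error also depends on an additional Monte Carlo gain.

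Several techniques come from numerical integration:

- Equation (4) is a sparse-grid decomposition (Smolyak, 1963). Zech & Schwab (2020) show that sparse quadrature can converge about twice as fast as sparse approximation for analytic integrands.
- Unbiased rules that are exact on polynomials go back to Haber (1969). Lemma 4 uses randomized telescoping as in Rhee & Glynn (2015).
- Wasilkowski (1994) combines a surrogate with Monte Carlo on its residual. For one integral, the resulting bound is at best of order $\tau(m)/m$, compared with our $\tau(m)^2/m$.
- Our lower bound builds on the classical use of squares of vanishing polynomials. It is close in spirit to the Schur product method of Hinrichs et al. (2021), which concerns a single integral. We treat $p$ functionals that share one design.

## 5 Examples

Let $n=\lceil p^\kappa\rceil$ with fixed $\kappa>1$, and let $p\to\infty$. In both examples $L$ is bounded. Theorem 3.1 therefore determines the exponent of $R^*(n)$, and RankGrid attains it.

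**Decaying Relevance.** Let $\gamma_j=(j+1)^{-\rho}$ with $\rho>1$. Then

$$R^*(n)=p^{\rho+o(1)}\,n^{1-2\rho}.$$

This follows by summing $v_i(n)$, once we know that $\tau_\gamma(m)=m^{1-\rho}p^{o(1)}$ for $m\le p^{2\kappa}$. For the upper estimate, $\sum_U\gamma_U^\theta$ is bounded for each $\theta>1/\rho$, so the $l$-th largest weight is $O(l^{-1/\theta})$. For the lower estimate, fix an integer $r>2\kappa$. The first $\lceil r(2m)^{1/r}\rceil$ players have at least $2m$ subsets of size $r$, each of weight at least a constant times $m^{-\rho}$.

For $\rho=2$, the optimal squared error is about $p^2/n^3$, although the game can only be reconstructed with mean squared error about $1/n$.

**Equal Lengthscales.** Let $\gamma_j=p^{-\rho}$ with $\rho\ge1$, and let $\kappa$ not be an integer. Then $\tau_\gamma(n/i)=O(p^{-(\rho-1)\lfloor\kappa\rfloor})$ for all $i$, and this order is attained for $i\ge p/2$. Hence

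$$R^*(n)=\frac pn\;p^{-(\rho-1)(2\lfloor\kappa\rfloor+1)+o(1)}.$$

For $\rho=1$, no design improves the Monte Carlo exponent. For $\rho>1$, each further factor $p$ in the budget removes two more interaction orders.

## 6 Conclusion

For noiseless evaluations, $n\ge p$ and $L=o(\log n)$, the Bayesian design problem for SVs has an explicit solution up to a factor $n^{o(1)}$ in the budget. The same two-round design is near-optimal for squared error and for information gain, and it needs only a ranking of the players.

The result is asymptotic. The constants are large, and we make no claim about budgets of a few hundred evaluations. The rule $Q_m$ uses large signed weights, so its guarantee does not cover noisy evaluations. The optimal design with noise, with $n<p$, or with larger $L$ remains open.

## A Background

We write $\|h\|^2:=\sum_U\hat h(U)^2/\gamma_U$ for the squared kernel norm of a game. Orthonormality of games always refers to this norm. We use four standard facts.

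**(F1) Conditional variance.** If a collection of linear observations vanishes on $h$, then every linear functional $\Phi$ satisfies

$$\Phi(h)^2\le\operatorname{Var}(\Phi(\nu)\mid\text{observations})\,\|h\|^2.$$

Indeed, the residual $\mathcal E$ of the best linear predictor has $\mathcal E(h)=\Phi(h)$ and variance $\sum_U\gamma_U\mathcal E(\chi_U)^2$. Now apply Cauchy–Schwarz.

**(F2) Nonnegative polynomials.** A nonnegative polynomial $\varphi$ of degree at most $r\ge1$ on $[0,1]$ has $\int_0^1\varphi\ge\max\varphi/(4r^2)$. This follows from Markov's inequality $|\varphi'|\le2r^2\max\varphi$ (Borwein & Erdélyi, 1995).

**(F3) Shearer's inequality** (Chung et al., 1986). If every projection of a finite set of $r$-tuples onto $r'\ge1$ coordinates has at most $y$ points, then the set has at most $y^{r/r'}$ points.

**(F4) Hermite–Genocchi formula** (de Boor, 2005). We have $\varphi[t_0,\dots,t_r]=\mathbb E\,\varphi^{(r)}(\theta)/r!$, where $\theta$ is a convex combination of the nodes with weights uniform on the simplex. Repeated nodes are allowed.

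**Shifted Families.** Given a ranking, call a family of sets *shifted* if it is closed under deleting a player and under replacing a player by an absent player of earlier rank. A shifted family with at most $m$ members contains no set of size above $\log_2m$.

Suppose the weights $w_j\le1$ are nonincreasing along the ranking. List the sets up to a given size by decreasing $w_U$, breaking ties by increasing $\sum_{j\in U}2^{\operatorname{rank}(j)}$. Every initial segment of this list is shifted.

## B Methodology

### B.1 Lower Bound for All Designs

**Theorem B.1.** *Let $n\ge p$, $q:=\lceil\log_2n\rceil+5$, $n_1:=2^{16}q^8e^{3L}n$ and $w:=\gamma/2$. Every design with $|X|\le n$ satisfies*

$$\operatorname{tr}\Sigma_X\ge\sum_{i=1}^p\gamma_i\psi_w(18qn_1/i),\qquad \det\Sigma'_X\ge\prod_{i=2}^p\gamma_i\psi_w(18qn_1/i).$$

Partition $\{2,\dots,p\}$ into residue classes modulo $8q$. Fix a nonempty class $J=\{j_1<j_2<\cdots\}$ and put $I:=J\cup\{1\}$. We first find many heavy sets that avoid $I$, and then use them to construct games that vanish on $X$.

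**Lemma 1 (Heavy sets avoiding a class).** *Let $1\le k\le n$, and suppose $\tau:=\tau_w(16n/k)>0$. There are $\lambda>0$ and a family $\mathcal A$ of subsets of $P\setminus I$, each with $|A|\le q$ and $w_A\ge\lambda$, such that*

$$k|\mathcal A|\ge2n,\qquad |\mathcal A|\lambda\ge\frac{\tau}{8q^2e^L}.$$

*Proof.* Put $m:=16n/k$. List the sets of size at most $q$ as in Appendix A, with weights $\lambda_1\ge\lambda_2\ge\cdots$. Since $2^q>m$, none of the first $\lfloor m\rfloor$ sets has size $q$. Also $\sum_{|U|\ge q}w_U\le e^L\sum_{|U|=q}w_U$. The list has at most $(p+1)^q\le e^{q^2}$ entries, so

$$\tau\le e^L\sum_{l>m}\lambda_l\le e^Lq^2\max_{l>m}\,l\lambda_l .$$

Take a maximizing $l$, put $\lambda:=\lambda_l$, and let $\mathcal F$ be the shifted family of the first $l$ sets.

By closure under deletion, at least a quarter of $\mathcal F$ avoids both $1$ and $j_1$. Let $\pi_j$ be the fraction of $\mathcal F$ containing $j$. Shiftedness makes $\pi_j$ nonincreasing, and $\sum_j\pi_j\le q$. For $r\ge2$, $\pi_{j_r}$ is at most the average of the $8q$ values $\pi_j$ with $j_{r-1}<j\le j_r$. Thus $\sum_{r\ge2}\pi_{j_r}\le1/8$.

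The members of $\mathcal F$ that avoid $I$ therefore form a family $\mathcal A$ with $|\mathcal A|\ge l/8$. Both claims follow. ∎

**Lemma 2 (Simultaneous variance bound).** *Let $f_1,\dots,f_k$ be orthonormal linear forms in $(x_i)_{i\in I}$. Let $\Phi_1,\dots,\Phi_k$ be linear combinations of $(\phi_i)_{i\in I}$ with $\Phi_\alpha(f_\beta)=2\delta_{\alpha\beta}$. Then*

$$\sum_{\alpha=1}^k\operatorname{Var}(\Phi_\alpha\mid\nu(X))\ge k\,\psi_w(n_1/k).$$

*If the coefficients of each $f_\alpha$ sum to zero, this remains true after also conditioning on all $\phi_j$ with $j\notin I$.*

*Proof.* We have $k\le p\le n$. If $\tau_w(16n/k)=0$, the right side is zero. Otherwise take $\mathcal A$ and $\lambda$ from Lemma 1.

*Construction.* Consider the vectors $c\in\mathbb R^{\{1,\dots,k\}\times\mathcal A}$ for which $\sum c_{\beta,A}f_\beta\chi_A$ vanishes on $X$. Let $\Pi$ be the Euclidean projection onto this subspace. The complementary projection $\Pi^\perp$ has rank at most $n$. Define

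$$H_{\beta\alpha}:=\sum_{A,A'\in\mathcal A}\Pi_{(\beta,A),(\alpha,A')}\,\chi_A\chi_{A'},\qquad h_\alpha:=\sum_\beta f_\beta H_{\beta\alpha}.$$

Every column of $\Pi$ lies in the subspace, so $h_\alpha$ vanishes on $X$.

*Shapley values.* The functions $H_{\beta\alpha}$ do not depend on the players in $I$. By (1), $\phi_i(h_\alpha)=\sum_\beta\phi_i(f_\beta)\,\mathcal I(H_{\beta\alpha})$ for $i\in I$. Hence $\Phi_\alpha(h_\alpha)=2\,\mathcal I(H_{\alpha\alpha})$.

Since $\Pi$ is positive semidefinite, $H_{\alpha\alpha}\ge0$ pointwise. So $t\mapsto\sum_\alpha\mathbb E_tH_{\alpha\alpha}$ is a nonnegative polynomial of degree at most $2q$ on $[0,1]$. Its value at $t=1/2$ is $\operatorname{tr}\Pi\ge k|\mathcal A|-n\ge k|\mathcal A|/2$. By (F2),

$$\sum_\alpha\Phi_\alpha(h_\alpha)\ge\frac{k|\mathcal A|}{16q^2}. \tag{6}$$

If the coefficients of each $f_\beta$ sum to zero, then $\mathbb E_tf_\beta=0$ for all $t$. Independence then gives $\phi_j(h_\alpha)=0$ for $j\notin I$, so the additional observations also vanish on $h_\alpha$.

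*Norms.* Write $h_\alpha=|\mathcal A|f_\alpha-r_\alpha$, where $r_\alpha$ is defined like $h_\alpha$ with $\Pi^\perp$ in place of $\Pi$. The number of pairs $(A,A')\in\mathcal A^2$ with $A\triangle A'=U$ is at most

$$\lambda^{-2}\sum_{A\triangle A'=U}w_Aw_{A'}\le\lambda^{-2}\prod_{j\in U}(2w_j)\prod_{j\notin U}(1+w_j^2)\le\lambda^{-2}e^L\gamma_U.$$

The games $\sqrt{\gamma_U}f_\beta\chi_U$ with $U\cap I=\emptyset$ are orthonormal. Cauchy–Schwarz therefore gives

$$\sum_\alpha\|r_\alpha\|^2=\sum_{\alpha,\beta,U}\frac1{\gamma_U}\Big(\sum_{A\triangle A'=U}\Pi^\perp_{(\beta,A),(\alpha,A')}\Big)^2\le\frac{e^L}{\lambda^2}\|\Pi^\perp\|_F^2\le\frac{e^Ln}{\lambda^2}.$$

Moreover $|\mathcal A|\lambda\le\prod_j(1+w_j)\le e^{L/2}$, so $k|\mathcal A|^2\le e^Ln/\lambda^2$. Together these give $\sum_\alpha\|h_\alpha\|^2\le4e^Ln/\lambda^2$.

*Conclusion.* By (F1), Cauchy–Schwarz, (6) and Lemma 1, the sum of the conditional variances is at least

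$$\frac{\big(\sum_\alpha\Phi_\alpha(h_\alpha)\big)^2}{\sum_\alpha\|h_\alpha\|^2}\ge\frac{k^2(|\mathcal A|\lambda)^2}{2^{10}q^4e^Ln}\ge\frac{k^2\,\tau_w(16n/k)^2}{n_1}\ge k\,\psi_w(n_1/k).\qquad∎$$

**Proof of Theorem B.1.** Since $j_k\le8qk+1\le9qk$, inequality (3) gives

$$\psi_w(n_1/k)\ge2\,\psi_w(18qn_1/j_k). \tag{7}$$

*Trace.* Take $f_\alpha=\sqrt{\gamma_{j_\alpha}}\,x_{j_\alpha}$ and $\Phi_\alpha=\phi_{j_\alpha}/\sqrt{\gamma_{j_\alpha}}$. For every $k\le|J|$, Lemma 2 gives

$$\sum_{\alpha\le k}\frac{(\Sigma_X)_{j_\alpha j_\alpha}}{\gamma_{j_\alpha}}\ge k\,\psi_w(n_1/k)\ge\sum_{\alpha\le k}\psi_w(n_1/\alpha).$$

The weights $\gamma_{j_\alpha}$ are nonincreasing, so summation by parts yields

$$\sum_{j\in J}(\Sigma_X)_{jj}\ge\sum_\alpha\gamma_{j_\alpha}\psi_w(n_1/\alpha).$$

Lemma 2 with $k=1$ and $f_1=\sqrt{\gamma_1}x_1$ also gives $(\Sigma_X)_{11}\ge\gamma_1\psi_w(n_1)$. Sum over the classes and apply (7).

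*Determinant.* Let $\Sigma_J$ be the covariance of $(\phi_j)_{j\in J}$ given $\nu(X)$ and all $\phi_j$ with $j\notin I$. The determinant of $\Sigma'_X$ is the product of the determinants of the successive conditional covariances of the classes. Further conditioning only decreases these, so $\det\Sigma'_X\ge\prod_J\det\Sigma_J$.

The Gram matrix of the forms $x_j-x_1$, $j\in J$, is $S=\operatorname{diag}(1/\gamma_j)+\mathbf 1\mathbf 1^\top/\gamma_1$. It satisfies

$$\det S=\Big(1+\sum_{j\in J}\frac{\gamma_j}{\gamma_1}\Big)\prod_{j\in J}\frac1{\gamma_j}\le\prod_{j\in J}\frac2{\gamma_j}.$$

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $S^{1/2}\Sigma_JS^{1/2}$, with orthonormal eigenvectors $u^\alpha$. Put

$$f_\alpha=\sum_{j\in J}(S^{-1/2}u^\alpha)_j\,(x_j-x_1),\qquad \Phi_\alpha=\sum_{j\in J}(S^{1/2}u^\alpha)_j\,\phi_j .$$

These satisfy all hypotheses of Lemma 2, including the zero-sum condition, and $\Phi_\alpha$ has conditional variance $\mu_\alpha$. Using the first $k$ of them gives $\mu_k\ge\psi_w(n_1/k)$. By (7),

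$$\det\Sigma_J=\frac{\prod_k\mu_k}{\det S}\ge\prod_{j\in J}\gamma_j\psi_w(18qn_1/j).$$

Multiplying over the classes completes the proof. ∎

### B.2 The Integration Rule

In this subsection and the next, $u\lesssim v$ means $u\le v\exp(O(\sqrt D\log^2(2D)))$ with an absolute implied constant. In particular, $n^{2\varepsilon}$, $2^{O(G)}$ and $(2d+2)^G$ are all $\lesssim1$. The *type* of a set is $\operatorname{ty}(U):=(|U\cap B_g|)_{g}$, and $|a|:=\sum_ga_g$.

**Theorem B.2.** *For every ranking and $1\le m\le n$, the rule $Q_m$ is a random linear functional that is unbiased for $\mathcal I$, has finite variance, and always uses $\lesssim m$ evaluations. Suppose the ranking sorts positive numbers $\hat\gamma_j$ with $K^{-1}\le\hat\gamma_j/\gamma_j\le K$. Then, for an absolute constant $c\ge1$,*

$$\sum_U2^{|U|}\gamma_U\operatorname{Var}(Q_m\chi_U)\lesssim e^{3cL}K^{4d}\,\psi_{c\gamma}(m).$$

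We first show that grouping the players into blocks loses little. We then construct the random differences.

**Lemma 3 (Rounding to blocks).** *If $U$ belongs to a shifted family with at most $m\le n$ members, then $\operatorname{cost}(\operatorname{ty}(U))\le M$.*

*Proof.* Let $u=\operatorname{ty}(U)$, so that $|u|\le D$. Delete the players of $U$ in $B_1$. Then move or delete those in $B_2$ so that the remaining ones lie in $B_1$, and continue in this way. This produces every subset of $B_1\cup\dots\cup B_{G-1}$ with at most $u_g$ players in each $B_{g-1}$. Hence $\prod_{g\ge2}V(k_{g-1},u_g)\le m$.

Since $V(1,u_1)\le2$ and $m^{1+2\varepsilon}\le n^{2\varepsilon}m$, it suffices to prove

$$V(k_g,r)\le4\,V(k_{g-1},r)^{1+2\varepsilon}\qquad(r\le D).$$

Put $k=k_{g-1}$ and $k'=k_g-1\ge k$, and note that $V(k_g,r)\le2V(k',r)$.

If $k<D^2$, then $k'\le(1+\varepsilon)k$. Applying (F3) to a Hamming ball gives $V(k',r)\le V(k,r)^{1+\varepsilon}$.

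If $k\ge D^2$, then $k'\le k^{1+\varepsilon}$. For $1\le l\le r$ we have $l^2\le k$. This implies $k^l/l!\le2\binom kl$ and $k^l\le(k/l)^{2l}\le\binom kl^2$. Thus $\binom{k'}l\le2\binom kl^{1+2\varepsilon}$, and summing over $l$ gives $V(k',r)\le2V(k,r)^{1+2\varepsilon}$. ∎

**Lemma 4 (Random derivatives).** *Consider $k$ players, $1\le r\le k$ and $\theta\in[0,1]$. There is a random linear functional $Y$ with the following properties.*

1. *$\mathbb E\,Yf=\frac1{r!}\frac{d^r}{d\theta^r}\mathbb E_\theta f$ for every $f$.*
2. *$Y$ uses at most $\min\{16^r,\ 256\,V(k,\lfloor(r-1)/2\rfloor)\}$ evaluations.*
3. *$Y\chi_U=0$ if $|U|<r$, and $\mathbb E(Y\chi_U)^2\le C_1^{|U|}$ for an absolute constant $C_1$.*

*Proof.* *Case $k<128r$.* Draw a uniform $r$-set $S$, and a coalition $x$ with inclusion probability $\theta$. Put

$$Yf:=2^r\binom kr\Big(\prod_{j\in S}\partial_j\Big)f(x).$$

Property 1 is the chain rule for the multilinear extension. The rule uses $2^r\le4V(r-1,\lfloor(r-1)/2\rfloor)$ evaluations. Finally, $Y\chi_U=0$ unless $S\subseteq U$, and $|Y\chi_U|\le(256e)^r$.

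*Case $k\ge128r$.* For $1\le l\le r/2$ we have $V(k,l)\ge(k/l)^l\ge256^l$. So it suffices to use at most $16^r$ evaluations.

We first construct an estimator of the *first* derivative on an arbitrary set of players. By complementing coalitions and changing the sign, we may assume $\theta\le1/2$. Let $\varphi(t)=\mathbb E_tf$, and let $\delta_h$ be the forward difference with step $h$. The quotient

$$E(h):=h^{-1}\big(\delta_h-\tfrac12\delta_h^2\big)\varphi(\theta)$$

tends to $\varphi'(\theta)$ as $h\to0$. From $\delta_{2h}=2\delta_h+\delta_h^2$ we get $E(h)-E(2h)=h^{-1}(\delta_h^3+\frac14\delta_h^4)\varphi(\theta)$. Telescoping yields

$$\varphi'(\theta)=\big(4\delta_{1/4}-2\delta_{1/4}^2\big)\varphi(\theta)+\sum_{h=1/8,\,1/16,\,\dots}h^{-1}\big(\delta_h^3+\tfrac14\delta_h^4\big)\varphi(\theta). \tag{8}$$

Each term is a multiple of some $\delta_h^l\varphi(\theta)$, with $1\le l\le4$, $lh\le1/2$, and a coefficient of absolute value at most $1/h$.

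To estimate $\delta_h^l\varphi(\theta)$, assign each player independently to a set $S_0$ with probability $\theta$, to each of $S_1,\dots,S_l$ with probability $h$, or to none of these. Then

$$Zf:=\sum_{T\subseteq\{1,\dots,l\}}(-1)^{l-|T|}\,f\Big(S_0\cup\bigcup_{i\in T}S_i\Big)$$

has mean $\delta_h^l\varphi(\theta)$ and uses at most 16 evaluations. We have $|Z\chi_U|\le16$. Also $Z\chi_U=0$ unless $U$ meets each of $S_1,\dots,S_l$. For $l\ge3$, this event has probability at most $(|U|h)^3$.

Select one term of (8) with probability proportional to $\sqrt h$, estimate it with $Z$, and divide by the selection probability. The resulting functional annihilates constants. For $U\ne\emptyset$ its second moment on $\chi_U$ is

$$O\Big(1+\sum_hh^{-1/2}\,h^{-2}\,(|U|h)^3\Big)=O(|U|^3).$$

In particular it is integrable, and by (8) it is unbiased for $\varphi'(\theta)$.

For general $r$, color the players independently and uniformly with $r$ colors. Let $Y$ be $r^r/r!$ times the tensor product of independent first-derivative estimators on the color classes. It uses at most $16^r$ evaluations.

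If class $i$ has inclusion probability $\theta_i$, then the expectation of $f$, averaged over colorings, is $\varphi((\theta_1+\dots+\theta_r)/r)$. Differentiating once in each $\theta_i$ gives $r^{-r}\varphi^{(r)}(\theta)$, which proves property 1. Finally, $Y\chi_U=0$ unless $U$ meets every class. In that case the second moments multiply given the coloring, and $r^r/r!\le e^{|U|}$. This proves property 3. ∎

**Proof of Theorem B.2.** *Number of terms.* Since $V(k,r)\ge2^r$ for $r\le k$, every $a\in\Lambda\cup\partial\Lambda$ satisfies $|\lfloor a/2\rfloor|\le\log_2M+1\le d$. So (4) has at most $(2d+2)^G\lesssim1$ terms.

*Exact terms.* The functional $\Delta_r$ uses derivatives of order at most $\lfloor r/2\rfloor$ at $0$ and at $1$. In a block of size $k$, a coalition with $l$ members has probability $t^l(1-t)^{k-l}$. These derivatives of it all vanish unless $\min(l,k-l)\le\lfloor r/2\rfloor$. The term indexed by $a\in\Lambda$ therefore needs at most $2^G\operatorname{cost}(\lfloor a/2\rfloor)\le2^GM$ evaluations.

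*Random terms.* Let $a\in\partial\Lambda$. Draw $t$ uniformly from $[0,1]$ and apply (F4) independently in each block. This gives a random point $\theta\in[0,1]^G$ with

$$\int_0^1T_aF\,dt=\mathbb E\Big[\Big(\prod_g\frac{\omega_{a_g}(t)}{a_g!}\,\frac{\partial^{a_g}}{\partial t_g^{a_g}}\Big)F(\theta)\Big].$$

Given $(t,\theta)$, apply Lemma 4 independently in each block with $a_g\ge1$. In each other block, draw one coalition with inclusion probability $\theta_g$. Let $Y_a$ be the tensor product of these functionals, multiplied by $\prod_g\omega_{a_g}(t)\in[-1,1]$.

Then $Y_a$ is unbiased for the term. It annihilates $\chi_U$ unless $\operatorname{ty}(U)\ge a$, and $\mathbb E(Y_a\chi_U)^2\le C_1^{|U|}$. Since the parent of $a$ lies in $\Lambda$, property 2 shows that $Y_a$ uses at most $\min\{16^{|a|},256^GM\}$ evaluations.

We complete the definition of $Q_m$ by averaging $\lceil m/16^{|a|}\rceil$ independent copies of $Y_a$. This costs at most $m+256^GM$ evaluations per term, so the total cost is $\lesssim m$.

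*Variance.* We have $\operatorname{Var}(Q_m\chi_U)\lesssim(16C_1)^{|U|}/m$, and the variance is zero unless $\operatorname{ty}(U)\ge a$ for some $a\in\partial\Lambda$. In that case $U$ is a disjoint union $A\cup A'\cup W$ in which $A$ and $A'$ both have type $\lfloor a/2\rfloor$. Both then belong to

$$\mathcal B:=\{A:\ |A|\le d,\ \operatorname{cost}(\operatorname{ty}(A))>M\}.$$

Put $c:=32C_1$. Summing over $A$, $A'$ and $W$ separately gives

$$\sum_U2^{|U|}\gamma_U\operatorname{Var}(Q_m\chi_U)\lesssim\frac{e^{cL}}m\Big(\sum_{A\in\mathcal B}(c\gamma)_A\Big)^2. \tag{9}$$

*Comparison with the tail.* Let $w_j=\min(1,c\gamma_j)$ and $\hat w_j=\min(1,c\hat\gamma_j)$. These differ by a factor of at most $K$, and $(c\gamma)_A\le e^{cL}w_A$.

Among the sets of size at most $d$, the $\lfloor m\rfloor$ heaviest for $\hat w$ (or all of them, if there are fewer) form a shifted family. By Lemma 3 this family is disjoint from $\mathcal B$. Hence every family $\mathcal F$ with $|\mathcal F|\le m$ satisfies

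$$\sum_{A\in\mathcal B}w_A\le K^d\sum_{A\in\mathcal B}\hat w_A\le K^d\sum_{|A|\le d,\ A\notin\mathcal F}\hat w_A\le K^{2d}\sum_{A\notin\mathcal F}(c\gamma)_A.$$

Minimize over $\mathcal F$ and substitute into (9). ∎

### B.3 Unknown Lengthscales

**Theorem B.3.** *For a sufficiently large absolute constant $C_0$, RankGrid with resolution $n\ge p$ makes at most $n\Gamma(n)$ evaluations, uses $p\,n^{1+o(1)}$ arithmetic operations, and is unbiased for every game. Under (2), with $u_i:=\Gamma(n)e^{3cL}\gamma_i\psi_{c\gamma}(n/i)$,*

$$\mathbb E\|\hat\phi-\phi\|_2^2\le\sum_{i=1}^pu_i,\qquad \mathbb E\log\det\Sigma'_X\le\sum_{i=2}^p\log u_i .$$

*Proof.* The claims are immediate if all coalitions are evaluated, so assume $2^p>2s$.

*Cost and bias.* The pilot uses at most $2sp\lesssim n$ evaluations, and the main round uses $\lesssim\sum_in/i\lesssim n$. Each coalition is generated in $p\cdot\operatorname{polylog}(n)$ operations. Its weight in a given term is computed in $\operatorname{polylog}(n)$ operations, because all divided differences have order $O(D)$. There are finitely many rankings, and for each the main round is unbiased by (1) and Theorem B.2.

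*Accuracy of the pilot.* For every $z$, the game $\nu_z$ has law (2). Hence $\nu_z$ is independent of $z$. The coefficients

$$c_A=\sum_{U:\,U\cap P_j=A}\hat\nu_z(U)$$

are independent centered Gaussians with variances $\gamma_A\prod_{l\notin P_j}(1+\gamma_l)$. So the $s$ ratios that define $\hat\gamma_j$ are independent Cauchy variables of scale $\sqrt{\gamma_j}$.

The absolute moment of order $\theta\in(-1,1)$ of a standard Cauchy variable is $1/\cos(\pi\theta/2)$. With $r:=10dD$ and $s\ge r^2$, this gives

$$\mathbb E(\hat\gamma_j/\gamma_j)^{\pm r}=\cos(\pi r/s)^{-s}\le e^{\pi^2r^2/s}\le e^{\pi^2}.$$

Let $K:=\max_j\max(\hat\gamma_j/\gamma_j,\gamma_j/\hat\gamma_j)$. Then $\mathbb EK^r\le2pe^{\pi^2}$. By Jensen's inequality and $p\le2^D$,

$$\mathbb EK^{10d}=O(1). \tag{10}$$

*Error for a fixed ranking.* Given the ranking and the randomness of the main round, the error for player $j$ is a linear functional $\mathcal E_j$ of the game. Let $\sigma_{j,U}$ be the mean of $\mathcal E_j(\chi_U)^2$ over that randomness. If $j$ has rank $i$, Theorem B.2 gives

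$$\sum_U2^{|U|}\gamma_U\,\sigma_{j,U}\lesssim e^{3cL}K^{4d}\,\gamma_j\,\psi_{c\gamma}(n/i). \tag{11}$$

Moreover $\gamma_j\le K\hat\gamma_j\le K^2\gamma_i$, since $\hat\gamma_j$ is the $i$-th largest estimate.

*Squared error.* The ranking depends on the game, and the random point $z$ lets us handle this dependence. Write $\hat\nu_z(U)=\sqrt{\gamma_U}\,\xi'_U$, so that

$$\nu=\sum_U\sqrt{\gamma_U}\,\xi'_U\,\chi_U(z)\,\chi_U .$$

The ranking is a function of $\nu_z$. The point $z$ is uniform and independent of $\nu_z$ and of the randomness of the main round. Averaging over $z$ therefore removes all cross terms:

$$\mathbb E\|\hat\phi-\phi\|_2^2=\mathbb E\sum_j\sum_U\gamma_U(\xi'_U)^2\sigma_{j,U}.$$

Let $\Xi:=\max_U2^{-|U|}(\xi'_U)^2$. There are at most $p^l$ sets of size $l$, so the Gaussian maximal inequality gives

$$\mathbb E\,\Xi^2\le\sum_{l\ge0}4^{-l}\,O\big((1+l\log p)^2\big)=O(D^2).$$

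By (11),

$$\mathbb E\|\hat\phi-\phi\|_2^2\lesssim e^{3cL}\,\mathbb E\big[\Xi K^{4d+2}\big]\sum_i\gamma_i\psi_{c\gamma}(n/i).$$

Cauchy–Schwarz and (10) bound the expectation on the right by $O(D)$.

*Determinant.* For every realization, $(\Sigma_X)_{jj}\le\sum_U\gamma_U\mathcal E_j(\chi_U)^2$. Indeed, the left side is the minimum of this expression over all linear rules supported on $X$. Apply Hadamard's inequality, and then Jensen's inequality conditionally on the pilot:

$$\mathbb E\big[\log\det\Sigma'_X\mid\text{pilot}\big]\le\sum_{j=2}^p\log\sum_U\gamma_U\sigma_{j,U}.$$

Now use (11). The players $2,\dots,p$ have distinct ranks, and $\psi_{c\gamma}(n/i)$ is nondecreasing in $i$. So we may replace their ranks by $2,\dots,p$. Finally, $\mathbb E\log K^{4d}=O(1)$ by (10). ∎

### B.4 Combining the Results

Theorems B.1 and B.3 involve the weights $\gamma/2$ and $c\gamma$. The next lemma converts such constants into a small increase of the budget.

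**Lemma 5 (Rescaling the weights).** *Let $w$ be positive with $\sum_jw_j\le L$. For all $c\ge1$, real $m\ge1$ and integers $b\ge1$,*

$$\tau_{cw}(2m^{1+1/b})\le c^b\exp(c^{b+1}L)\,\tau_w(m).$$

*Consequently $\psi_{cw}(A_c\,m^{1+1/b})\le\psi_w(m)$, where $A_c:=2c^{2b}\exp(2c^{b+1}L)$.*

*Proof.* Let $\mathcal F$ attain $\tau_w(m)$. For $r\ge0$ put $r':=r-\lfloor r/(b+1)\rfloor$. Let $\mathcal F^+$ consist of the sets $U$ all of whose subsets of size $|U|'$ lie in $\mathcal F$. Subscripts will denote the members of a given size.

For $r\ge1$, write the members of $\mathcal F^+_r$ as increasing tuples. Each projection onto $r'$ positions has at most $|\mathcal F_{r'}|$ points, and $r/r'\le1+1/b$. By (F3),

$$|\mathcal F_r^+|\le|\mathcal F_{r'}|^{1+1/b}.$$

This also holds for $r=0$. The map $r\mapsto r'$ is at most two-to-one, so $|\mathcal F^+|\le2m^{1+1/b}$.

Every $U\notin\mathcal F^+$ is a disjoint union $A\cup W$ with $A\notin\mathcal F$ and $|U|\le(b+1)|W|+b$. Therefore

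$$\sum_{U\notin\mathcal F^+}c^{|U|}w_U\le c^b\sum_{A\notin\mathcal F}w_A\sum_W(c^{b+1}w)_W\le c^b\exp(c^{b+1}L)\,\tau_w(m).$$

The second claim follows by squaring and dividing by $A_cm^{1+1/b}$. ∎

**Proof of Theorem 3.1.** Call the map $n\mapsto n^{1+1/b}\exp(C^b(1+L))$, with $C$ absolute, an *inflation of order $b$*. Since $(1+\frac1{3b})^2\le1+\frac1b$, the composition of two inflations of order $3b$ is bounded by one of order $b$, with constant $3C^3$. Each step below holds for every $b$. We may therefore compose a fixed number of them and enlarge $C$ at the end.

*(a)* Let $n_2:=18qn_1$ be as in Theorem B.1. Then $n_2=O(e^{3L}n\log^9(2n))$, which is bounded by an inflation of $n$. Suppose $N\ge A_2\,n_2^{1+1/b}$. Then $N/i\ge A_2(n_2/i)^{1+1/b}$, and Lemma 5 with $w=\gamma/2$ gives

$$\psi_\gamma(N/i)\le\psi_{\gamma/2}(n_2/i).$$

Both claims now follow from Theorem B.1.

*(b)* Let $n_0:=\lfloor N/\Gamma(N)\rfloor$ be the resolution. The budget is respected because $\Gamma$ is nondecreasing. Since $\log\Gamma(N)=O((\log 2N)^{3/4})$, Young's inequality gives $2\Gamma(N)^2\le e^{O(b^3)}N^{1/(b+1)}$. Once $N$ exceeds a suitable inflation of $n$, we thus have

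$$\frac{n_0}{\Gamma(n_0)}\ge\frac N{2\Gamma(N)^2}\ge e^{3cL}A_c\,n^{1+1/b}.$$

In particular $n_0\ge p$. By (3) and Lemma 5, the quantities of Theorem B.3 at resolution $n_0$ satisfy

$$u_i\le\gamma_i\,\psi_{c\gamma}\big(A_c(n/i)^{1+1/b}\big)\le\gamma_i\,\psi_\gamma(n/i)=v_i(n).$$

All claims in (b) follow from that theorem.

*(c)* Choose the least integer $N_1$ for which (a) applies to the pair $(n,N_1)$, and apply (b) to the pair $(N_1,N)$. Then

$$\mathbb E\|\hat\phi-\phi\|_2^2\le\sum_{i=1}^pv_i(N_1)\le R^*(n),\qquad \mathbb E\log\det\Sigma'_X\le\sum_{i=2}^p\log v_i(N_1)\le H^*(n).$$

The required $N$ is a composition of inflations of $n$, so (5) suffices after enlarging $C$. ∎
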